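# Linear Time-varying Descriptor Systems That Need Nonlinear Observers: Sharp Growth Thresholds for Generic Periodic Single-Input Single-Output Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a linear time-varying descriptor system may admit a nonlinear derivative-free state observer but no linear one. We consider single-input single-output systems in Standard Canonical Form, with an observable differential part and an analytic, periodic nilpotent part. The observers are ordinary differential equations with continuous, locally Lipschitz dynamics and continuous output maps, and must converge for every smooth input. For generic systems of any dimension we find all $p$ for which there is an observer whose vector field grows at most like the $p$-th power of the measurements. The threshold takes every real value above one, and the need for nonlinearity persists under small perturbations within this class. For a third-order nilpotent part with nonvanishing leading input and output coefficients, we solve the same problem for zeros of any finite multiplicity.

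## I. Introduction

The state of a higher-index descriptor system depends on derivatives of its input. Since measured signals should not be differentiated, one looks for *normal* observers, that is, ordinary differential equations (ODEs) driven by the input and the output alone [3].

For linear time-invariant plants and observers the existence question is settled. Impulse observability is the classical structural condition [3], and it was relaxed in [4]. Berger and Reis [5] proved that an ODE observer exists exactly when the completely controllable part is impulse observable. For linear time-varying (LTV) plants, the completion method [6] differentiates signals, while the unknown input observers of [7] require a uniform rank condition.

The work closest to ours is that of Ortega, Bobtsov, Castaños and Nikolaev [1]. They apply generalized parameter estimation-based observers (GPEBO) [8], [9] to the Standard Canonical Form [2]. They estimate two states of a third-order nilpotent part, assuming that no entry below the diagonal of its matrix $N(t)$ ever vanishes. The general case is left open.

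Zeros of these entries do not affect solvability, and the resulting critical points are called *harmless* [10]. We prove that they can force the observer to be nonlinear, and we compute how nonlinear it must be. Say that an observer has *degree* $p$ if its vector field grows at most like the $p$-th power of the measurements. The designs of [1] have degree one. We study observers of the whole state that converge for all smooth inputs. For single-input single-output plants with an observable differential part and an analytic, periodic nilpotent part, we obtain the following.

- For generic plants of any dimension, explicit exponents at the zeros of the coefficients decide whether an observer exists, and which degrees are possible (Proposition 1).
- For every $p$ and every nilpotent dimension $n\ge4$, there is a nonempty open set of plants that have an observer but none of degree $p$ (Corollary 1).
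- For $n=3$, the dimension treated in [1], with nonvanishing leading input and output coefficients, we find the least degree for zeros of any finite multiplicity. Every rational number above one occurs (Proposition 2).

The lower bounds hold for observers of any order, with any continuous output map. To our knowledge, no such bounds were known. It is known that nonlinear designs can outperform linear ones in robust control of linear plants [11]. Dead zones, which appear in our first design, were used in observers to attenuate noise in [12].

The paper is organized as follows. Section II states the problem and gives an example. Section III presents the canonical form and two lemmas. Sections IV and V treat generic and third-order systems, and Section VI concludes. A classical fact on singular ODEs is recalled in the Appendix.

**Notation.** $\mathbf e_i$ is the $i$-th unit vector, $\partial:=d/dt$, $a_+:=\max\{a,0\}$ and $1/p+1/p'=1$. Smooth means $C^\infty$. The order of vanishing of an analytic function at the instant under study is $\operatorname{ord}$, with $\operatorname{ord}0=\infty$. We write $a\asymp b$ if $a/b$ lies between two positive constants. $M$ is a positive constant whose value may change.

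## II. An Introduction to the Problem

### A. Normal observers and their degree

Let $w:=\operatorname{col}(u,y)$ collect the input and the output. A *normal observer* is a finite-dimensional system
$$\dot\chi=F(t,\chi,w),\qquad \chi(0)=\chi_0,$$
with state estimate $H(t,\chi,w)$, that has two properties.

- $F$ and $H$ are everywhere defined and continuous, and $F$ is Lipschitz in $(\chi,w)$ on compact sets of $(t,\chi,w)$.
- For every plant trajectory with a smooth input, $\chi$ exists on $[0,\infty)$ and the estimation error tends to zero.

The observer has *degree* $p\in[1,\infty)$ if, for every compact set of pairs $(t,\chi)$, there is an $M$ such that on this set
$$|F(t,\chi,w)|\le M(1+|w|^p)\quad\text{for all }w.$$
By convention, every normal observer has degree $\infty$. The observer is *linear* if $F$ and $H$ are linear in $(\chi,w)$.

Linear observers have degree one. So do the GPEBOs of [1], because their regressors depend only on time and their estimators are affine in $w$.

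### B. A motivating example

For $0<\lambda<1$ consider
$$z_1=u,\quad z_2=\dot z_1,\quad z_3=\sin t\,\dot z_2,\quad z_4=\dot z_3-\lambda\cos t\,\dot z_2,\quad y=z_4. \tag{1}$$
Every smooth input produces exactly one solution, and it is smooth. For $0<t<\pi$,
$$z_3(t)=(\sin t)^\lambda\int_0^t(\sin s)^{-\lambda}y(s)\,ds.$$
A pulse of $y$ of height $\epsilon^{\lambda-1}$ on $[\epsilon,2\epsilon]$ has an effect of order one on this integral, although its area tends to zero with $\epsilon$. An observer must therefore react superlinearly to large values of $y$. Proposition 1 shows that (1) has an observer of degree $p$ if and only if $p>1/(1-\lambda)$.

## III. The Standard Canonical Form

### A. The class of systems

We consider
$$\dot z_a=A_a(t)z_a+B_a(t)u,\qquad N(t)\dot z=z-B(t)u,\qquad y=C_a(t)z_a+C(t)z, \tag{2}$$
where $u$ and $y$ are scalar, $z(t)\in\mathbb R^n$ with $n\ge2$, and $N$ is strictly lower triangular. The differential part $z_a$ may be absent, and it may include constant unknown parameters. The objective is to estimate $\operatorname{col}(z_a,z)$. Put $N_{n+1,j}:=C_j$ and
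$$c_0:=B_1,\qquad c_k:=N_{k+1,k}\quad(1\le k\le n),\qquad \Delta:=c_0c_1\cdots c_n.$$

**Assumption 1.** $N,B,C$ are real analytic and $T$-periodic, and $\Delta\not\equiv0$. The matrices $A_a,B_a,C_a$ are smooth, and $(A_a,C_a)$ is observable on some interval $[0,t_c]$.

The rows of the nilpotent part read
$$z_i=B_iu+\sum_{j<i}N_{ij}\dot z_j. \tag{3}$$
Hence $z_i$ is a combination of $u,\dots,u^{(i-1)}$ with leading coefficient $c_0\cdots c_{i-1}$. Likewise, $Cz$ is a combination of $u,\dots,u^{(n-1)}$ with leading coefficient $\Delta$.

### B. A GPEBO for the regular instants

Write $Cz=\sum_{j=0}^{n-1}\partial^j(\Gamma_ju)$, with analytic periodic $\Gamma_j$ and $\Gamma_{n-1}=\Delta$. Define
$$v_i:=\sum_{j\ge i}\partial^{j-i}(\Gamma_ju),\qquad v:=\operatorname{col}(v_1,\dots,v_{n-1}).$$
The next lemma combines this classical observer form with the construction of [8], [9].

**Lemma 1.** Under Assumption 1, there is a linear ODE with continuous coefficients, driven by $w$, whose output equals $\operatorname{col}(z_a,v)$ for $t\ge t_c$. Moreover, there is a periodic matrix $\Lambda$, analytic where $\Delta\neq0$, such that at these instants
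$$z=\bar z:=\Lambda(t)\operatorname{col}(v,Cz).$$

*Proof.* We have
$$\dot v_1=y-C_az_a-\Gamma_0u,\qquad \dot v_{i+1}=v_i-\Gamma_iu\quad(1\le i\le n-2),\qquad v_{n-1}=\Delta u.$$
Thus $\sigma:=\operatorname{col}(z_a,v)$ satisfies $\dot\sigma=\mathcal A\sigma+\mathcal Bw$, with measurable output $\mathcal C\sigma=\Delta u$. For the homogeneous equation, $v_{n-1}\equiv0$ gives $v\equiv0$ and then $C_az_a\equiv0$. So $(\mathcal A,\mathcal C)$ is observable on $[0,t_c]$.

Let $\Phi$ be the principal matrix of $\mathcal A$, and let $\dot\xi=\mathcal A\xi+\mathcal Bw$, $\xi(0)=0$. Then $\sigma=\xi+\Phi\theta$ with $\theta$ constant, and $\Delta u-\mathcal C\xi=\psi\theta$ with $\psi:=\mathcal C\Phi$. By observability, $G:=\int_0^{t_c}(t_c-s)\psi^\top\psi\,ds$ is invertible. The estimator
$$\dot{\hat\theta}=(t_c-t)_+G^{-1}\psi^\top(\Delta u-\mathcal C\xi),\qquad\hat\theta(0)=0,$$
gives $\hat\theta=\theta$ for $t\ge t_c$.

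Finally, $v_0=Cz$, and the map from $(u,\dots,u^{(n-1)})$ to $(v_{n-1},\dots,v_0)$ is triangular with diagonal entries $\Delta$. Inverting it yields $\Lambda$. ∎

From now on we may take $z_a$ to be absent, so that $y=Cz$. Indeed, an observer of (2), together with a copy of the $z_a$ equation, is an observer of the same degree for the nilpotent part alone. Conversely, the observers built below converge provided they receive the correct $u$, $Cz$ and $v$ for $t\ge t_c$. Cascading them with Lemma 1 preserves their degree and, when applicable, their linearity.

We record two consequences of (3).

**P1.** On an interval where $\Delta\ne0$, the relation $y=Cz$ is a regular ODE of order $n-1$ for $u$. Hence any smooth $y$, together with any value of $(z_1,\dots,z_{n-1})$ at one instant, is produced by some smooth input.

**P2.** Fix a smooth $f$, supported in $(-1,1)$ and equal to $s^{n-1}/(n-1)!$ near zero. The input
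$$\pi_\epsilon(t):=\epsilon^{n-1}f((t-t_*)/\epsilon)$$
gives $u=z_1=\dots=z_{n-1}=0$, $z_n=c_0\cdots c_{n-1}$ and $y=\Delta$ at $t_*$. Uniformly in $t$ and $t_*$, it gives $u=O(\epsilon)$ and $y=O(|\Delta(t_*)|+\epsilon)$.

### C. An obstruction

All the lower bounds use the following form of the classical gliding hump argument.

**Lemma 2.** Let $p\in[1,\infty]$. Suppose there are instants $t_j$ in a fixed interval $[s_0,s_1]$, and smooth inputs $u^j$ vanishing for $t\le s_0$, whose trajectories satisfy:

(a) $\liminf_j|z^j(t_j)|>0$ and $w^j(t_j)\to0$;

(b) if $p<\infty$, then $\int_{s_0}^{t_j}|w^j|^p\,dt\to0$; if $p=\infty$, then the $w^j$ are uniformly bounded on $[s_0,t_j]$ and $\int_{s_0}^{t_j}|w^j|\,dt\to0$.

Then there is no normal observer of degree $p$.

*Proof.* Scale the inputs by a common factor so that $|z^j(t_j)|\ge3$ for large $j$. Modify them after $t_j$ so that they have compact support. Suppose an observer of degree $p$ exists.

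Let $u$ be any compactly supported input, and $\chi$ the observer trajectory. Since $z$ eventually vanishes, the estimate $\hat z$ tends to zero. Choose a large multiple $L$ of $T$ such that $u=0$ and $|\hat z|\le1$ for $t\ge L+s_0$. On the compact set
$$\{(t,\chi'):\ t-L\in[s_0,s_1],\ |\chi'-\chi(t)|\le1\}$$
the Lipschitz and growth conditions give
$$|F(t,\chi',w)-F(t,\chi(t),0)|\le M\big(|\chi'-\chi(t)|+|w|+|w|^p\big).$$
For $p=\infty$ the same bound holds, without the last term, on the common bounded range of the $w^j$.

Now apply the input $u+u^j(\cdot-L)$. By (b) and Gronwall's inequality, for large $j$ the new observer trajectory stays in this set up to time $L+t_j$, and its distance to $\chi$ tends to zero. By (a) and uniform continuity of $H$ on compact sets, the new estimate at $L+t_j$ has norm at most $2$ for large $j$. The error at that instant is then at least $1$.

The new input again has compact support. Start with $u=0$ and repeat this step with $L\to\infty$. The added pulses have a locally finite, hence smooth, sum. By causality, later pulses do not change earlier errors. The error is therefore at least $1$ at arbitrarily large times, a contradiction. ∎

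## IV. Design of Observers for Generic Systems

### A. Main result

Suppose the zeros of $\Delta$ are simple, so that exactly one $c_k$ vanishes at each of them. We call a zero $\tau$ *critical* if $2\le k\le n-1$, and we then define
$$\lambda_\tau:=-\frac1{\dot c_k}\left(\frac{N_{k+1,k-1}}{c_{k-1}}+\frac{N_{k+2,k}}{c_{k+1}}\right)\bigg|_{t=\tau},\qquad \nu_\tau:=n-k-1-\lambda_\tau. \tag{4}$$

**Assumption 2.** The zeros of $\Delta$ are simple, and no $\lambda_\tau$ is an integer.

This assumption is open in the $C^1$ topology on analytic $T$-periodic coefficients. It is also dense. Adding almost any constants to the $c_k$ makes their zeros simple and distinct. Adding almost any constants to the $N_{k+1,k-1}$ then makes the exponents noninteger.

**Proposition 1.** Consider the system (2) under Assumptions 1 and 2.

(i) A normal observer exists if and only if $c_n$ has no zeros and $\lambda_\tau>0$, $\nu_\tau>0$ at every critical $\tau$.

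(ii) In that case, an observer of degree $p\in[1,\infty)$ exists if and only if
$$p\,\nu_\tau>1\quad\text{at every critical }\tau.$$
It can be chosen to converge exponentially. If all $\nu_\tau>1$, it can also be chosen linear.

### B. A suitable representation near a zero

**Lemma 3.** Let $\tau$ be a zero of $c_k$, $k\le n-1$, and shift time so that $\tau=0$. Under Assumptions 1 and 2, the following holds near zero.

(a) If $k\ge2$, put $d:=n-k-1$, $\lambda:=\lambda_\tau$ and $\nu:=\nu_\tau$. There are analytic linear coordinates $x$ for $(z_1,\dots,z_{n-1})$, with $x_1=c_0u$, and an analytic invertible matrix $S$, with $S(0)\mathbf e_1=\mathbf e_k$, such that for $t\ne0$
$$x=S(t)\operatorname{diag}\{|t|^\lambda,1,\dots,1\}\,\omega,\qquad\dot\omega=\phi(t)y,\qquad|\phi_1|\asymp|t|^{\nu-1}. \tag{5}$$
The other entries of $\phi$ are analytic if $d\ge1$, and are $O(1/|t|)$ if $d=0$.

(b) If $k\le1$, or if $k\ge2$ and $\lambda,\nu>0$, every trajectory satisfies
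$$z=X(t)\omega+D(t)w,\qquad\dot\omega=\phi(t)y+\phi^u(t)u, \tag{6}$$
with $\omega$ absolutely continuous across zero. Here $X,D,\phi^u$ are continuous, and $\omega=R(t)z$ for $t\ne0$, with $R$ continuous there. The vector $\phi$ is analytic if $k\le1$, and is as in (a) otherwise.

*Proof.* Put $q_i:=\sum_{j<i}N_{ij}z_j$ for $2\le i\le n+1$. Then $q_{n+1}=y$ and, by (3),
$$\dot q_i=z_i-B_iu+\sum_{j<i}\dot N_{ij}z_j,\qquad i\le n. \tag{7}$$

If $k\le1$, use $z_1=c_0u$ and $c_{k+1}\cdots c_n\ne0$ to express $z$ analytically in terms of $(q_{k+2},\dots,q_n)$ and $w$. Then (7) is a regular linear ODE for these variables. Multiplying them by the inverse of its fundamental matrix gives (6).

Let $k\ge2$. Define $x_i:=z_i$ for $i\le k$ and $x_i:=q_{i+1}$ for $i>k$, and put $x:=\operatorname{col}(x_1,\dots,x_{n-1})$. Note that $x_n=y$ and $u=x_1/c_0$. The map $z\mapsto(x,y)$ is lower triangular and invertible at zero. From (3) for rows $2,\dots,k+1$, and (7) for the later rows, we get
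$$\dot x_i=\sum_{j\le i+1}a_{ij}x_j\quad(i\ne k),\qquad t\dot x_k=\sum_{j\le k+1}a_{kj}x_j,$$
with analytic coefficients and $a_{i,i+1}(0)\ne0$.

Row $k+1$ of (3) is
$$c_k\dot z_k=z_{k+1}-B_{k+1}u-\sum_{j<k}N_{k+1,j}\dot z_j.$$
On its right-hand side, $x_k$ enters $z_{k+1}$ with coefficient $-N_{k+2,k}/c_{k+1}$, enters $\dot z_{k-1}$ with coefficient $1/c_{k-1}$, and appears nowhere else. Hence $a_{kk}(0)=\lambda$.

Write the system as $t\dot x=A(t)x+b(t)y$. Only row $k$ of $A(0)$ is nonzero. So $A(0)$ is diagonalizable, with the simple eigenvalue $\lambda$, eigenvector $\mathbf e_k$, and all other eigenvalues zero. Fact 1 in the Appendix gives an analytic $S$, with $S(0)\mathbf e_1=\mathbf e_k$, such that $\eta:=S^{-1}x$ satisfies
$$t\dot\eta=\operatorname{diag}\{\lambda,0,\dots,0\}\eta+S^{-1}b\,y. \tag{8}$$

Let $\alpha$ be the first row of $S^{-1}$. It satisfies $\alpha_k(0)=1$ and $t\dot\alpha+\alpha A=\lambda\alpha$. We claim that $\operatorname{ord}(\alpha b)=d$. For $d=0$ this follows from $b=a_{k,k+1}\mathbf e_k$.

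For $d\ge1$ we have $b=ta_{n-1,n}\mathbf e_{n-1}$ and $\lambda\alpha_{k+1}(0)=a_{k,k+1}(0)\ne0$. Column $j\ge k+2$ of the equation for $\alpha$ is
$$(\lambda-t\partial)\alpha_j-t\sum_{i\ge j}a_{ij}\alpha_i=t\,a_{j-1,j}\alpha_{j-1}.$$
Since $\lambda$ is not an integer, $\lambda-t\partial$ preserves orders of vanishing. Downward induction from $j=n-1$ gives $\operatorname{ord}\alpha_j=\operatorname{ord}\alpha_{j-1}+1$. Thus $\operatorname{ord}\alpha_{n-1}=d-1$, which proves the claim. Setting $\omega_1:=|t|^{-\lambda}\eta_1$ and $\omega_i:=\eta_i$ for $i\ge2$ gives (a).

Suppose now that $\lambda,\nu>0$, so that $d\ge1$. The smooth function $\eta_1$ satisfies $t\dot\eta_1-\lambda\eta_1=O(|t|^d)$. Its Taylor coefficients of order less than $d$ therefore vanish, and $\omega_1=O(|t|^\nu)$. So $\omega$ is continuous at zero, and $\dot\omega$ is integrable. Finally, $|t|^\lambda$ is continuous and $z$ is an analytic linear function of $(x,y)$. This gives (b), with $\phi^u=0$. ∎

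### C. Proof of Proposition 1

*Necessity.* We verify the hypotheses of Lemma 2 in three cases, with the relevant zero shifted to the origin.

**Case 1: $c_n(0)=0$.** The inputs $\pi_\epsilon$ of P2, with $t_*=0$, give $w\to0$ uniformly. They also give $z_n(0)=(c_0\cdots c_{n-1})(0)\ne0$. Hence no normal observer exists.

**Case 2: $\lambda<0$.** By P1 and (5), $x=|t|^\lambda S(t)\mathbf e_1$, $y=0$ is a trajectory on some interval $[-\delta,0)$. Since $k\ge2$, we have $S_{11}(0)=0$, so its input $u^0$ is $O(|t|^{\lambda+1})$.

Multiply $u^0$ by $h^{-\lambda}$ and by a fixed smooth step that rises from $0$ to $1$ inside $(-\delta,-\delta/2)$. Take the final instant $-h$, with $h\downarrow0$. Up to that instant, $y=O(h^{|\lambda|})$ and $u=O(h+h^{|\lambda|})$, while $x(-h)\to\mathbf e_k$. Hence no normal observer exists.

**Case 3: $\lambda>0$ and $\nu\le1/p$, with $p\in[1,\infty]$.** As $\nu$ is not an integer, $\nu<1$. Lemma 3(a) then gives $\phi_i/\phi_1\to0$ as $t\to0$ for $i\ge2$. It also gives $\phi_1\notin L^{p'}(0,\epsilon)$ for every small $\epsilon>0$. By duality, for $0<\epsilon<h$ there is a smooth $y$, compactly supported in $(0,\epsilon)$, with
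$$\phi_1y\ge0,\qquad\int\phi_1y\,dt=h^{-\lambda},\qquad\|y\|_{L^p}\le h.$$
Use P1 to produce this output from rest. Then $0\le\omega_1\le h^{-\lambda}$, with $\omega_1(h)=h^{-\lambda}$. For $\epsilon$ small enough and $i\ge2$,
$$|\omega_i|\le h^{-\lambda}\sup_{(0,\epsilon)}|\phi_i/\phi_1|\le h.$$
Hence $x=t^\lambda\omega_1S(t)\mathbf e_1+O(h)$ on $[0,h]$. It follows that $u=O(h)$ there, $y(h)=0$ and $x(h)\to\mathbf e_k$. So no observer of degree $p$ exists. The choice $p=\infty$ excludes all observers when $\nu\le0$.

*Sufficiency.* Assume the conditions in (i), and fix $p\in[1,\infty)$ with $p\nu_\tau>1$ at all critical instants. Such a $p$ exists, since each period contains finitely many of them.

Choose disjoint intervals $I_\tau$ around the zeros of $\Delta$ on which (6) holds. Choose a smooth $\beta$, supported in their interiors and equal to $1$ near each zero. Make all these choices periodic, and pad $\omega$ with zeros to dimension $n-1$ when necessary.

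Define $\zeta:=e^{\tau-t}\beta\omega$ on $I_\tau$, and $\zeta:=0$ elsewhere. Then $\zeta$ is locally absolutely continuous and
$$\begin{aligned}\dot\zeta&=-\zeta+e^{\tau-t}\big(\dot\beta R\bar z+\beta\phi y+\beta\phi^uu\big),\\ z&=(1-\beta^2)\bar z+\beta e^{t-\tau}X\zeta+\beta^2Dw.\end{aligned}\tag{9}$$
The signal $\bar z$ of Lemma 1 is needed here only away from the zeros of $\Delta$.

If all $\nu_\tau>1$, every coefficient in (9) is continuous. A copy of (9) is then a linear observer with error $O(e^{-t})$.

Otherwise $p>1$, and the only offending terms are the products $\phi_1y$ at instants with $\nu_\tau<1$. In the copy of (9), replace each of them by the dead-zone term
$$\phi_1\operatorname{sign}(y)\Big(|y|-e^{-2t}|\phi_1|^{1/(p-1)}\Big)_+, \tag{10}$$
defined as zero at $t=\tau$.

For bounded $y$, this term vanishes in a neighborhood of $t=\tau$. It is therefore continuous, and locally Lipschitz in $y$. Where it is nonzero we have $|\phi_1|<(e^{2t}|y|)^{p-1}$, so its modulus is at most $e^{2(p-1)t}|y|^p$. The resulting system has degree $p$.

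The difference between (10) and $\phi_1y$ is at most $e^{-2t}|\phi_1|^{p'}$ in modulus. The function $|\phi_1|^{p'}$ is integrable on $I_\tau$, because $p\nu_\tau>1$. For $t\ge t_c$, the error in $\zeta$ thus obeys
$$\dot{\tilde\zeta}=-\tilde\zeta+e^{-2t}g(t),$$
with $|g|$ bounded by a locally integrable periodic function. Hence $\tilde\zeta=O(e^{-t})$, and the same holds for $\hat z-z$. ∎

**Corollary 1.** For every $n\ge4$ and every real $p_*>1$, there is a system (2) that has an observer of degree $p$ if and only if $p>p_*$. For every $n\ge4$ and every $p\in[1,\infty)$, there is a nonempty $C^1$-open set of analytic $2\pi$-periodic triples $(N,B,C)$, with $N$ strictly lower triangular, that admit a normal observer but none of degree $p$.

*Proof.* Take $B=\mathbf e_1$, $C=\mathbf e_n^\top$, $c_2=\sin t$ and all other $c_k=1$. Put $N_{42}=-\lambda\cos t$ with $\lambda:=n-3-1/p_*$, and set the remaining entries of $N$ to zero. Then $\lambda_\tau=\lambda>0$ and $\nu_\tau=1/p_*$ at every zero. For the second claim choose $p_*>p$, and note that simple zeros and the numbers (4) vary continuously with the coefficients. ∎

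### D. Discussion

**D1** [*How far GPEBO extends*] Under Assumptions 1 and 2, observers of degree one exist exactly when $c_n$ has no zeros and $0<\lambda_\tau<n-k-2$ at every critical instant. Thus the nonvanishing condition on $N$ in [1] is not necessary. Outside this range, no parameter estimator that is affine in the measurements can succeed, whatever its gains or dimension.

**D2** [*Bounded signals*] The input constructed in Lemma 2 may be unbounded. Suppose, however, that the candidate observer of the nilpotent part is $T$-periodic, and that its state eventually stays in one fixed compact set whenever the input has compact support. Then the constants in that proof are uniform, and the same pulse works at every step. Such an observer already fails on an input that is bounded together with each of its derivatives.

**D3** [*Unbounded gains*] When $\lambda_\tau>0$ and $0<\nu_\tau<1$, (9) is a linear scheme with an integrable gain that becomes infinite in every period. The nonlinearity is what makes a continuous vector field possible. In the next section even integrable gains do not help.

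## V. The Third-Order System

We now drop Assumption 2 and take $n=3$, $B=\mathbf e_1$, $C=\mathbf e_3^\top$:
$$z_1=u,\qquad z_2=c_1\dot z_1,\qquad y=z_3=N_{31}\dot z_1+c_2\dot z_2. \tag{11}$$

Any third-order system in which $B_1$ and $C_3$ have no zeros reduces to (11). Take $B_1u$ as input, replace $z_2$ by $z_2-B_2u$, and subtract a suitable multiple of $u$ from $y/C_3$. This replaces $N_{31}$ by $N_{31}+c_2B_2/B_1+c_1C_2/C_3$, and does not change the possible degrees.

Only $z_2$ has to be estimated. With $\Delta=c_1c_2$ and $Q:=N_{31}-c_1\dot c_2$, the signal $v_1$ of Lemma 1 satisfies
$$v_1=c_2z_2+Qu=\Delta\dot u+Qu,\qquad\dot v_1=y+\dot Qu. \tag{12}$$
If $c_2$ has no zeros, (12) gives a linear observer. At a zero $\tau$ of $c_2$, let $\gamma,\kappa,r$ be the orders of $c_2,\Delta,Q$, respectively, and define
$$m:=\begin{cases}\kappa-r&\text{if }2r<\kappa\text{ and }\Delta Q\ge0\text{ near }\tau,\\ \min\{r,\kappa/2\}&\text{otherwise.}\end{cases} \tag{13}$$

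**Proposition 2.** Consider the system (2), with nilpotent part (11), under Assumption 1. A normal observer exists if and only if $m>\gamma$ at every zero of $c_2$. In that case, an observer of degree $p\in[1,\infty)$ exists if and only if
$$p\ge\frac m{m-\gamma}\quad\text{at every zero of }c_2,$$
and it can be chosen to converge exponentially.

*Proof. Necessity.* Shift the zero to the origin. Put $\bar m:=\max\{m,1\}$, $t_h:=\pm h$, $\ell:=h^{\bar m}/2$ and $J_h:=[t_h-\ell,t_h]$. Note that $|t|\asymp h$ on $J_h$. We construct inputs that vanish before $J_h$ and satisfy
$$u(t_h)=0,\qquad z_2(t_h)=1,\qquad|w|\le Mh^{\gamma-\bar m}\text{ on }J_h. \tag{14}$$

Suppose first that the first case of (13) holds, or that $2r\ge\kappa$. Then $\bar m\ge\max\{1,\kappa/2,\kappa-r\}$. Take
$$u=\frac{\ell}{c_1(t_h)}\,f_1\!\left(\frac{t-t_h}{\ell}\right),$$
where $f_1$ is smooth, supported in $(-1,1)$, and $f_1(s)=s$ near zero. Since $|c_1(t_h)|\asymp h^{\kappa-\gamma}$, we get $u=O(h^{\bar m+\gamma-\kappa})$ and
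$$y=\Delta\ddot u+(\dot\Delta+Q)\dot u=O\big(h^{\gamma-\bar m}+h^{\gamma-1}+h^{\gamma+r-\kappa}\big).$$
This gives (14).

In the remaining case, $2r<\kappa$, $m=r$, and $\Delta Q<0$ on one side of zero. Put $t_h$ on that side and solve
$$\Delta\dot{\bar u}+Q\bar u=c_2(t_h),\qquad\bar u(t_h)=0.$$
In reverse time, $\bar u$ is attracted to $c_2(t_h)/Q$. Hence on $J_h$,
$$|\bar u|\le\max_{J_h}|c_2(t_h)/Q|=O(h^{\gamma-r}),\qquad\Delta\dot{\bar u}=O(h^\gamma).$$
Take $u=\varsigma\bar u$, where the smooth step $\varsigma$ rises from $0$ to $1$ in the interior of $J_h$ and $\varsigma^{(i)}=O(\ell^{-i})$. Then $v_1=\varsigma c_2(t_h)+\dot\varsigma\Delta\bar u$. Using $1\le\bar m\le\kappa-r$, we obtain
$$\dot v_1=\dot\varsigma\big(c_2(t_h)+\Delta\dot{\bar u}+\dot\Delta\bar u\big)+\ddot\varsigma\Delta\bar u=O(h^{\gamma-\bar m}).$$
Together with (12) and $r\le\bar m$, this gives (14).

In both cases, subtract $y(t_h)\pi_\epsilon/\Delta(t_h)$ from the input, with $t_*=t_h$ and $\epsilon\le\min\{\ell,|\Delta(t_h)|\}$. By P2 this preserves (14) and makes $w(t_h)=0$.

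If $m\le\gamma$, then $\bar m\le\gamma$. So $w$ is bounded on the shrinking intervals $J_h$, and Lemma 2 excludes every observer. If $m>\gamma$, then
$$\int_{J_h}|w|^p\,dt=O\big(h^{m-p(m-\gamma)}\big),$$
and Lemma 2 excludes every degree $p<m/(m-\gamma)$.

*Sufficiency.* Now $m>\gamma\ge1$ and $m/p'\ge\gamma$ at every zero of $c_2$. Choose small periodic intervals $I_\tau$ around these zeros, and a cutoff $\beta$, as in Section IV-C.

On $I_\tau$, put $\mu:=Q/\Delta$ in the first case of (13), and $\mu:=|t-\tau|^{-m}$ in the second. In both cases $\mu\asymp|t-\tau|^{-m}$. For $\zeta:=v_1-\mu\Delta u$ and $t\ne\tau$, (12) gives
$$\dot\zeta=-\mu\zeta+y+gu,\qquad z_2=\zeta/c_2+Du,$$
where
$$g:=(\partial+\mu)(Q-\mu\Delta),\qquad D:=(\mu\Delta-Q)/c_2.$$
In the first case $g=D=0$. In the second, $r\ge m$ and $\kappa\ge2m$, so $g$ is bounded and $D=O(|t-\tau|^{m-\gamma})$. Thus $D$ and $\zeta=c_2(z_2-Du)$ extend continuously to $\tau$.

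Let $W:=|u|+|y|+|v_1|$. Then $\partial(\beta\zeta)=-\mu\beta\zeta+O(W)$, and therefore
$$|\beta\zeta|(t)\le M\int_{s\in I_\tau,\ s\le t}K(t,s)W(s)\,ds,\qquad K(t,s):=\exp\Big(-\int_s^t\mu\Big). \tag{15}$$
For $t>\tau$ this follows by integrating from $\tau+\epsilon$ and letting $\epsilon\to0$. Here $K(t,s)=0$ for $s\le\tau<t$, since $m>1$.

If $|s-\tau|\le2|t-\tau|$, then $K(t,s)\le\exp\big(-(t-s)/(M|t-\tau|^m)\big)$. For the other $s$, we have $K(t,s)\le\exp(-|t-\tau|^{1-m}/M)$. As $K\le1$, it follows that
$$\int K^{p'}ds\le\int K\,ds\le M|t-\tau|^m. \tag{16}$$

Introduce the dynamic extension
$$\dot\rho=e^{pt}\rho^2(W-\rho)_+^p,\qquad\rho(0)=1,$$
which has degree $p$. Its solution is nondecreasing and at most $\max\{1,\sup_{[0,t]}W\}$, so it exists for all time. Integrating $\dot\rho/\rho^2$ gives
$$\int_0^\infty e^{pt}(W-\rho)_+^p\,dt\le1.$$
These properties do not require $v_1$ to be correct before $t_c$.

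For $s\le t$ we have $W(s)\le\rho(t)+(W(s)-\rho(s))_+$. On the intervals $I_\tau$ that lie after $t_c$, (15), (16), Hölder's inequality and $m/p'\ge\gamma$ yield
$$|\beta\zeta/c_2|\le M\big(\rho(t)|t-\tau|^{m-\gamma}+e^{-t}\big). \tag{17}$$

Fix a continuous $\vartheta:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define
$$\hat z_2:=(1-\beta)\frac{v_1-Qu}{c_2}+\beta Du+\vartheta\big(e^t\rho|t-\tau|^{m-\gamma}\big)\frac{\beta\zeta}{c_2}.$$
For bounded $\rho$ the last term vanishes near $t=\tau$, so this output map is continuous. The error is $z_2-\hat z_2=(1-\vartheta)\beta\zeta/c_2$, which is nonzero only if $\rho|t-\tau|^{m-\gamma}\le2e^{-t}$. By (17) it is $O(e^{-t})$, and by continuity this bound also holds at $t=\tau$. ∎

**Remark 1.** Take $c_1=\sin^it$, $c_2=\sin^jt$ and $N_{31}=1$, with $i,j\ge1$ and $i+j$ even. Then $m=i+j$ and $\gamma=j$, so the least degree is $1+j/i$. Every rational number above one has this form. In contrast with the thresholds of Corollary 1, these are attained.

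**Remark 2.** If $c_2$ has a zero, (11) has no linear observer, even if we allow locally integrable coefficients in $F$ and locally bounded ones in $H$. To see this, let $E(t)$ be the input matrix of such an observer near a given zero, shifted to the origin. Among the intervals $J_h$ with $h\in[\epsilon,2\epsilon]$, at least $\epsilon^{1-\bar m}/M$ are pairwise disjoint. By (14), one of them satisfies
$$\int_{J_h}\|E\|\,|w|\,dt\le M\epsilon^{\gamma-1}\int_{|t|\le3\epsilon}\|E\|\,dt\longrightarrow0.$$
The effect of these pulses on the observer state therefore tends to zero. Since $w(t_h)=0$, the iteration in the proof of Lemma 2 applies.

## VI. Concluding Remarks and Future Research

For generic periodic single-input single-output systems in Standard Canonical Form, we have found how far observers of degree one, including GPEBO, can be extended. Beyond that range lie open sets of linear plants that have only nonlinear observers. Their threshold degree is given by (4) and can be arbitrarily large.

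Our constructions concern existence with exact measurements. They use gains that may grow with time, and we make no claim about their sensitivity to noise. We have not treated several inputs or outputs, nor multiple zeros and integer exponents for $n\ge4$. It remains open whether every analytic periodic descriptor system that has a normal observer has one of finite degree.

## Appendix: Background Material

**Fact 1** [13, Ch. 4, Theorem 4.1]. Let $A(t)$ be a square matrix, analytic near zero. Suppose no two eigenvalues of $A(0)$ differ by a nonzero integer. Then there is a matrix $P(t)$, analytic near zero with $P(0)=I$, such that $t\dot P=A(t)P-PA(0)$. Equivalently, $x=P\eta$ transforms $t\dot x=A(t)x$ into $t\dot\eta=A(0)\eta$. If $A$ is real, $P$ can be taken real.
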